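# Decentralized Policies for the Stochastic $k$-Server Problem with Waiting Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic $k$-server problem in which requests may be kept waiting, so that several can be served on one trip. Requests arrive at the points of a finite metric space as independent Poisson processes with known rates. Servers move instantaneously, and the cost is the distance traveled plus the total waiting time.

We compute, in polynomial time, a policy that needs no communication between servers and whose average cost is within an absolute constant factor of the centralized optimum. The constant is independent of the metric, the number of servers and the load. The same policy is within a factor $O(\log 2k)$ of a schedule that knows all requests in advance, and this order is best possible. In Euclidean spaces of fixed dimension and in planar graphs, both guarantees hold with each server confined to the requests of a fixed territory.

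## 1. Introduction

A team of vehicles serving randomly arriving tasks must decide which vehicle takes each task, and when. Immediate service keeps waiting times short, while letting tasks accumulate allows them to share a route. In the Euclidean plane, good policies are known in the limits of light and heavy load [4], including decentralized ones [10]. In a general network, both limits and every regime between them can occur at once in different places.

Cogill and Lall [8] treated the first decision in an arbitrary metric space. In their *stochastic $k$-server problem*, IID requests are served on arrival. They showed that a decentralized policy built from an optimal $k$-median solution costs at most twice the centralized optimum. Dehghani et al. [9] studied time-varying distributions. Recently Kumar, Levin, Naor and Panigrahi [12], and independently Christou [7], showed that the $k$-median policy is within $O(\log k)$ of the clairvoyant optimum. In none of these models may a request wait.

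Waiting was added to the adversarial $k$-server problem by Azar, Ganesh, Ge and Panigrahi [2]. They obtained a competitive ratio of $k\cdot\mathrm{polylog}(n)$ on $n$ points, and Touitou [18] obtained $O(\log n)$ for one server. For Poisson arrivals and linear waiting costs, Mari, Pawłowski, Ren and Sankowski obtained constant ratios for matching [15] and for aggregation toward the root of a tree [16]. We know of no earlier constant-factor guarantee for servers with waiting costs in general metrics, even for $k=1$.

In this paper we show that the constant-factor guarantee of [8] and the logarithmic guarantee of [7, 12] both survive when requests can wait. We assume Poisson arrivals, instantaneous moves, and one linear waiting cost shared by all requests. The $k$-median problem is replaced by a static problem that chooses server positions and traffic rates together. Our constants are large, and we have not optimized them.

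## 2. Problem formulation

Let $(S,d)$ be a finite metric space with diameter $\Delta$, and let $B(s,r)$ denote a closed ball. Requests arrive at each $s\in S$ as an independent Poisson process of rate $\lambda_s\ge0$. We write $\lambda(A)=\sum_{s\in A}\lambda_s$, and assume $\lambda(S)>0$. All data are rational.

There are $k\ge1$ servers. A move from $a$ to $b$ takes no time and costs $d(a,b)$. Several moves may be made in succession at one instant. A request is outstanding until a server is at its location, and it costs one unit per unit of time until then. Any other positive price of waiting reduces to this one by rescaling time. The model of [8] corresponds to prohibitively expensive waiting.

For a horizon $T$, consider the cost of serving all requests that arrive in $[0,T]$. The average cost $J(\mu)$ of a policy $\mu$ is the upper limit of its expected cost divided by $T$. We use two benchmarks, each the lower limit of an optimal expected cost divided by $T$:

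- $J_*$ is the optimum over *causal* policies. These may be centralized and randomized, and may use the entire past.
- $J_{\rm off}$ is the optimum over *clairvoyant* policies, which also know all future requests.

All constants in $O(\cdot)$ are absolute. We use two pieces of notation repeatedly.

**Traffic.** A *traffic vector* $x$ assigns a number $x_{ab}\ge0$ to each unordered pair of distinct points. Its length is $|x|=\sum d(a,b)x_{ab}$, and $x(\partial A)$ is its total on pairs with exactly one end in $A$. If the open balls of radii $t_u$ around some points $u$ are disjoint, then

$$\sum_u\int_0^{t_u}x(\partial B(u,t))\,dt\le 2|x|. \tag{1}$$

Indeed, a pair $ab$ contributes for at most two points $u$, each time for a range of $t$ of length at most $d(a,b)$.

**Nets.** Given numbers $\varphi_s\ge0$ and $c>0$, the *$(\varphi,c)$-net* is found by scanning the points in nondecreasing order of $\varphi$. A point $s$ is kept unless a kept point lies within $c\varphi_s$ of it. Distinct net points satisfy $d(u,v)>c\max(\varphi_u,\varphi_v)$. Every scanned $s$ has a net point $v$ with $d(s,v)\le c\varphi_s$ and $\varphi_v\le\varphi_s$.

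## 3. Main result

As in [8], a policy is decentralized if each server acts without knowing where the others are. We use the following *patrol policies*.

1. At most $k$ points are chosen as *homes*, and one server is based at each. Any spare servers stay idle.
2. Each server has a list of closed tours from its home. It performs each tour at the rings of a private Poisson clock with a prescribed rate.
3. Each location $s$ has a *stop* $\sigma(s)$. A server at $\sigma(s)$ makes a round trip to $s$ if a request is outstanding there. If $\sigma(s)$ is a home, this happens on arrival.

A server needs only its own clocks and a view of the requests attached to its current stop. Let $f_v$ be the total rate of the tours through $v$, with $f_v=\infty$ at a home. If tour $i$ has rate $\gamma_i$ and length $l_i$, then

$$J(\mu)\le\sum_i\gamma_i l_i+\sum_s\lambda_s\Big(2d(s,\sigma(s))+\frac1{f_{\sigma(s)}}\Big). \tag{2}$$

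**Theorem 1.** *For every instance of the problem in Section 2, a deterministic polynomial-time algorithm computes a patrol policy $\mu_d$ with $J(\mu_d)=O(J_*)$.*

The proof passes through a static problem. Let $x$ be a traffic vector, and let $y\in\mathbb R_+^S$ represent the average number of servers at each point. Define

$$G_s(r)=\max_{A\supseteq B(s,r)}\big[\,1-y(A)-r\,x(\partial A)\,\big]^+,\qquad g_s=\int_0^\infty G_s(r)\,dr,$$

$$L(x,y)=|x|+\sum_s\lambda_sg_s,\qquad L_*=\inf\{L(x,y):1\le y(S)\le k+\tfrac12\}.$$

One can read $G_s(r)$ as a lower bound on the chance that no server comes within distance $r$ of $s$ in the next $r$ time units. The extra half server will be used in Section 5.1. The function $G_s$ is nonincreasing and right-continuous, and vanishes for $r\ge\Delta$. Inclusion of balls gives

$$G_s(r+d(s,v))\le G_v(r),\qquad\text{and hence}\qquad g_s\le g_v+d(s,v). \tag{3}$$

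Theorem 1 follows at once from two lemmas.

**Lemma 2.** $L_*=O(J_*)$.

**Lemma 3.** *A patrol policy for which the right side of (2) is $O(L_*)$ can be computed in deterministic polynomial time.*

We prove Lemma 2 here and Lemma 3 in Section 4.

### 3.1 From a policy to a static solution

Fix a horizon $T$ and a policy, causal or not, with expected cost $JT$. Let $X_t$ be the multiset of server positions just before time $t$. Define the following averages:

- $y_s$ is the expected number of servers at $s$, averaged over $[0,T]$.
- $x_{ab}$ is the expected number of moves between $a$ and $b$, divided by $T$.
- $W(A)$ is the expected total waiting time of requests in $A$, divided by $T$.

Thus $J=|x|+W(S)$. "Fraction of time" will always mean expected fraction of $[0,T]$. The time windows below have lengths bounded independently of $T$. The ends of the horizon therefore contribute terms that vanish as $T\to\infty$, and we omit them.

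Following [15], define the radius

$$\rho_s=\min\{r:\ r\,\lambda(B(s,r))\ge1\}.$$

It is positive and 1-Lipschitz in $s$, and

$$\lambda(B(s,\rho_s))\ge1/\rho_s,\qquad \lambda(B(s,r))\le1/\rho_s\quad\text{for }r<\rho_s. \tag{4}$$

Let $N$ be the $(\rho,4)$-net. If $v\in N$ and $s\in B(v,\rho_v)$, then $v$ is the net point nearest to $s$, and

$$\rho_s\ge\rho_v/2. \tag{5}$$

To see (5), take $u\in N$ with $d(s,u)\le4\rho_s$ and $\rho_u\le\rho_s$. Either $u=v$, or $4\rho_v<d(u,v)\le\rho_v+4\rho_s$.

Below the scale $\rho_s$, the relevant quantity is a truncated $k$-median cost,

$$\Phi(y)=\sum_s\lambda_s\int_0^{\rho_s}[1-y(B(s,r))]^+dr.$$

The next lemma controls the larger scales.

**Lemma 4.** *Let $K\ge1$ and $y'\ge y$. Then*

$$L(Kx,y')\le(K+4)J+14\,\Phi(y')+256\sum_{v\in N}e_v,$$

*where each $e_v$ may be chosen in any of the following ways:*

*(a) $e_v=1$;*

*(b) $e_v=0$, if $y'_v-y_v\ge e^{-K/8}$;*

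*(c) $e_v$ is the fraction of time at which $B(v,2\rho_v)$ holds no server, if the policy is causal.*

*Proof.* Let $G$ refer to $(Kx,y')$. Assign each $s$ to its nearest point of $N$, and let $Q_v(r)$ be the set of points of $B(v,r)$ assigned to $v$. If $s$ is assigned to $v$, then $d(s,v)\le4\rho_s$ and $\rho_v\le5\rho_s$. By (3) and monotonicity,

$$g_s\le14\int_0^{\rho_s}G_s(r)\,dr+\int_{10\rho_s}^\infty G_v(r)\,dr.$$

Since $G_s(r)\le[1-y'(B(s,r))]^+$, it follows that

$$\sum_s\lambda_sg_s\le14\,\Phi(y')+\sum_{v\in N}\int_{2\rho_v}^{\infty}\lambda(Q_v(r))\,G_v(r)\,dr. \tag{6}$$

Fix $v$ and $2\rho_v\le r<\Delta$. Call a time $t$ *bad* if no server is in $B(v,r)$ at any moment of $[t,t+Kr]$. Let $A\supseteq B(v,r)$. If $t$ is not bad, then $A$ is occupied at time $t$, or some move crosses $\partial A$ in this window. So the fraction $P$ of bad times is at least $1-y(A)-Kr\,x(\partial A)$. Hence

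$$G_v(r)\le[P-(y'_v-y_v)]^+.$$

The number of arrivals in $Q_v(r)$ during $(t,t+Kr/2]$ is Poisson with mean

$$m=\lambda(Q_v(r))Kr/2\ \ge\ Kr/(2\rho_v)\ \ge\ K.$$

Write $P=P_1+P_2$, where $P_1$ counts the bad times with at least $m/2$ such arrivals.

At a bad time, each of these arrivals waits at least $Kr/2$. A given request is counted for a set of times $t$ of length at most $Kr/2$. Let $n_v(\tau)$ be the expected number, per unit time, of requests assigned to $v$ that wait at least $\tau$. Then $P_1m/2\le(Kr/2)\,n_v(Kr/2)$, that is,

$$\lambda(Q_v(r))P_1\le2n_v(Kr/2).$$

Integrating over $r$ and summing over $v$, the terms $P_1$ contribute at most $4W(S)/K\le4J$ to (6).

The Chernoff bound gives $P_2\le e^{-m/8}$. In case (b), this is canceled by $y'_v-y_v$. In case (c), arrivals after $t$ are independent of $X_t$, so $P_2\le e_ve^{-m/8}$. Finally, $e^{-m/8}\le128/m^2$ gives

$$\int_{2\rho_v}^\infty\lambda(Q_v(r))e^{-m/8}dr\le\int_{2\rho_v}^\infty\frac{512\rho_v}{r^2}\,dr=256.$$

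Adding $|Kx|\le KJ$ completes the proof. ∎

### 3.2 Causal policies

Let $\Phi_0$ be the expected time average of $\sum_s\lambda_s\min\{d(s,X_t),\rho_s\}$.

**Lemma 5.** *For a causal policy, $\Phi_0\le4J$.*

*Proof.* Give a request $i$ that arrives at $s_i$ at time $t$ the value $r_i=\min\{d(s_i,X_t),\rho_{s_i}\}$. Poisson arrivals are independent of the past, so the expected total value is $T\Phi_0$. Call $i$ a *follower* if, on its arrival, another request is outstanding within distance $\rho_{s_i}/3$. Otherwise call it a *leader*.

If $d(s,s')\le\rho_s/3$, then $\rho_s\le\frac32\rho_{s'}$ and $d(s,s')\le\rho_{s'}/2$. By (4), a request outstanding at $s'$ therefore attracts follower value at rate at most $3/2$. The expected value of all followers is at most $\frac32W(S)T$.

Charge a leader $i$ to the last $r_i/4$ units of distance traveled by its server before serving it. That server traveled at least $r_i$ after $i$ arrived. Suppose the charged stretches of leaders $i$ and $j$ overlap, with $j$ served first. Then $d(s_i,s_j)\le\rho_{s_i}/4\le\rho_{s_j}/3$, and both requests were outstanding just before $j$ was served. The later of the two to arrive was thus a follower, a contradiction. So the stretches are disjoint, and the expected value of all leaders is at most $4|x|T$. ∎

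**Proof of Lemma 2.** Apply Lemma 4 with $K=1$, $y'=y$ and choice (c). A ball $B$ is empty for a fraction at least $1-y(B)$ of the time, so $\Phi(y)\le\Phi_0$.

Whenever $B(v,2\rho_v)$ is empty, the points of $B(v,\rho_v)$ contribute at least $1/2$ to the sum defining $\Phi_0$, by (4) and (5). Hence $\sum_ve_v\le2\Phi_0$. Lemma 5 now gives $L_*=O(J)$, and we let $T\to\infty$. ∎

## 4. Computing decentralized policies

This section proves Lemma 3. For a traffic vector $x$, define the connectivity

$$f_x(v,M)=\min\{x(\partial A):v\in A,\ A\cap M=\emptyset\},$$

which is infinite for $v\in M$. We use two known results.

**Path packing** (Lovász [14], Cherkassky [6]). Let $Z\subseteq S$. There is a weighted family of paths between distinct points of $Z$, with total load at most $x$, such that the paths ending at each $u\in Z$ have total weight $f_x(u,Z\setminus\{u\})$. It can be found by linear programming.

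**Tree packing** (Bang-Jensen, Frank and Jackson [3]; in polynomial time, Post and Swamy [17]). Consider a rooted digraph with rational capacities in which every non-root vertex has at least as much capacity entering as leaving. There is a weighted family of out-arborescences from the root that respects the capacities and covers each non-root vertex with total weight equal to its connectivity from the root.

Given homes $M$ and traffic $x$, contract $M$ to a root and direct every pair both ways. Apply tree packing, and attach each branch at the root to the home nearest its first vertex. Traversing each branch depth first gives tours with $\sum\gamma_il_i\le4|x|$ and $f_v\ge f_x(v,M)$. With the best choice of stops, the right side of (2) is at most

$$4|x|+\sum_s\lambda_sc(s),\qquad c(s)=\min_{v}\Big\{2d(s,v)+\frac1{f_x(v,M)}\Big\}. \tag{7}$$

It remains to find at most $k$ homes and a traffic vector for which (7) is $O(L_*)$. The filtering and the nearest-neighbor partners below adapt the $k$-median rounding of Charikar, Guha, Tardos and Shmoys [5]. The added difficulty is that a stop may draw its visits from many homes, each contributing very little.

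### Step 1: Solving the static problem

Let $d_{\min}$ be the least positive distance. Choose $0<r_0<d_{\min}$ with $r_0^2\lambda(S)\le d_{\min}$, and put $r_j=2^jr_0$. In $L$, replace $g_s$ by its upper bound

$$r_0G_s(0)+\sum_{j\ge0}r_jG_s(r_j).$$

The sum is at most $2g_s$. Also $r_0G_s(0)\le r_0G_s(r_0)+r_0^2x(\partial\{s\})\le g_s+|x|/\lambda(S)$. The new objective thus lies between $L$ and $3L$.

Minimizing it is a linear program with polynomially many variables, whose constraints are separated by minimum cuts. So we can compute a feasible $(x,y)$ with $L(x,y)\le3L_*$. For the rest of this section, $G$ and $g$ refer to this pair.

### Step 2: Sites

Put $\eta=1/48$ and $R_s=\min\{r:G_s(r)\le\eta\}$. This is computed by one flow linear program for each ball around $s$, and it satisfies $R_s\le g_s/\eta$.

Call the points of the $(R,8)$-net *sites*. Attach each $s$ to a site $v$ with $d(s,v)\le8R_s$ and $R_v\le R_s$. Let $\Lambda_v$ be the total rate attached to $v$. By (3),

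$$\sum_s\lambda_sR_s=O(L_*),\qquad\sum_v\Lambda_vg_v=O(L_*). \tag{8}$$

If there is only one site, we make it the only home, use no tours, and are done. Otherwise let $D_v>8R_v$ be the distance from $v$ to the nearest other site. Call $v$ *heavy* if $y(B(v,2R_v))\ge1-2\eta$, and *light* otherwise.

For a light site, $R_v\,x(\partial B(v,t))\ge\eta$ for all $t\in[R_v,2R_v]$. In particular $R_v>0$. By (1), there are at most $2|x|/\eta$ light sites.

### Step 3: From balls to points

We construct $x'$ and $y'$ with $|x'|=O(|x|)$ and $y'(S)=y(S)$, such that $y'_u\ge1-2\eta$ at each heavy site $u$. In addition, for every site $v$ and every set $A\ni v$,

$$y'(A)+r\,x'(\partial A)\ge1-G_v(r)\quad\text{for }\begin{cases}r\ge R_v,&v\text{ light},\\ r\le D_v/4,&v\text{ heavy}.\end{cases} \tag{9}$$

First fix a light site $v$. Put $t_j=2^jR_v$ and $m_j=1-G_v(t_j)$ for $j\ge0$, and $m_{-1}=0$. We build traffic $x^v$, starting from zero. At stage $j$, consider the network with capacities $t_j(x+x^v)$, in which each point $a$ may absorb $y_a$ units of flow. We maintain that $v$ can send $m_j$ units in this network.

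By induction, $v$ can send $m_{j-1}$ units. By the definition of $G_v$ and the max-flow min-cut theorem, the ball $B(v,t_j)$ as a whole can send $m_j$. Augment the existing flow to value $m_j$. This injects additional amounts $\alpha_a\ge0$ at points $a$ of the ball, with sum $m_j-m_{j-1}$. Increase $x^v_{va}$ by $\alpha_a/t_j$ for each $a\ne v$, so that $v$ can supply these amounts itself. The length of $x^v$ grows by at most $m_j-m_{j-1}$.

Once $t_j\ge\Delta$ we have $m_j=1$, and we stop. Hence $|x^v|\le1$. Put $\tilde x=2(x+\sum_{v\text{ light}}x^v)$. The bound on the number of light sites gives $|\tilde x|=O(|x|)$. Rounding $r$ up to the next $t_j$ shows that $(\tilde x,y)$ satisfies (9) at light sites.

Next, for each heavy $u$, choose a ball $B_u=B(u,t)$ with $t\in[D_u/4,D_u/2)$ that minimizes $\tilde x(\partial B_u)$. These balls are disjoint, contain no other sites, and satisfy $B_u\supseteq B(u,2R_u)$. Let $\pi$ send each $B_u$ to $u$ and fix all other points. Let $x'$ and $y'$ be the images of $\tilde x$ and $y$ under $\pi$. By (1),

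$$|x'|\le|\tilde x|+\sum_u\tfrac12D_u\,\tilde x(\partial B_u)\le5|\tilde x|.$$

We have $y'(A)=y(\pi^{-1}A)$ and $x'(\partial A)=\tilde x(\partial\pi^{-1}A)$. So (9) persists at light sites. It holds at a heavy site $u$ because $\pi^{-1}A\supseteq B(u,D_u/4)$.

### Step 4: Candidate homes

We use the greedy rule for source location (see [1]). Start with $Z$ equal to the set of all sites. Scan the light sites in nonincreasing order of $R_v$, and delete $v$ from $Z$ if $f_{x'}(v,Z\setminus\{v\})\ge\eta/R_v$. At the end,

$$f_{x'}(v,Z)\ge\eta/R_v\quad\text{for every light }v. \tag{10}$$

Indeed, a later deletion of $u$ admits only new sets $A$ that contain $u$, and these have $x'(\partial A)\ge\eta/R_u\ge\eta/R_v$.

For $u\in Z$, put $\kappa_u=f_{x'}(u,Z\setminus\{u\})$, and let $A_u$ be the smallest set attaining this minimum. The sets $A_u$ are disjoint, by minimality and the inequality

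$$x'(\partial(A\setminus B))+x'(\partial(B\setminus A))\le x'(\partial A)+x'(\partial B).$$

Define the *deficit* $\delta_u=[1-y'(A_u)]^+$. Then $\delta_u\le2\eta=1/24$. For heavy $u$ this is immediate. For light $u$ it follows from (9) at $r=R_u$, because $u$ survived the scan and so $\kappa_u<\eta/R_u$.

### Step 5: Removing candidates

Apply path packing to $x'$ and $Z$. For a heavy $u$, fix a nearest other site. If that site lies in $A_w$ for some $w\ne u$, call $w$ the *partner* of $u$.

Call $F\subseteq Z$ *removable* if each $u\in F$ has three properties:

- its deficit $\delta_u$ is positive;
- its partner, if any, is outside $F$;
- at least half the weight of its paths ends outside $F$.

Subsets of removable sets are removable.

When $\delta_u>0$, let $z^u$ be the traffic of the paths ending at $u$, multiplied by $1/\delta_u$. Put $\tau_u=\delta_u/\kappa_u$, which may be infinite. Each path has two ends, so $\sum_u\delta_u|z^u|\le2|x'|$. For a removable $F$, we use the homes and traffic

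$$M=Z\setminus F,\qquad x''=x'+\sum_{u\in F}z^u.$$

**Lemma 6.** *With these homes and this traffic, every site $v$ satisfies*

$$c(v)\le R_v/\eta+\sum_{u\in F:\ v\in A_u}64\,g_v/\delta_u.$$

*Proof.* Write $w(v)=1/f_{x''}(v,M)$. If $A\cap M=\emptyset$, then half the path weight of each $u\in A\cap F$ leaves $A$. Thus

$$x''(\partial A)\ge x'(\partial A)+\sum_{u\in A\cap F}\frac{\kappa_u}{2\delta_u}. \tag{11}$$

In particular, $w(u)\le2\tau_u$ for $u\in F$.

*Light sites.* Let $v$ be light, and let $A\ni v$ avoid $M$. If $v\in A_u$ for some $u\in A\cap F$, then (11) gives $x''(\partial A)\ge1/(2\tau_u)$. Otherwise, remove from $A$ all the sets $A_u$ with $u\in A\cap F$. What remains contains $v$ and avoids $Z$. By (10) and (11),

$$\eta/R_v\le x'(\partial A)+\sum_{u\in A\cap F}\kappa_u\le x''(\partial A).$$

So $w(v)\le R_v/\eta$, unless $v\in A_u$ for some $u\in F$. In that case $w(v)\le R_v/\eta+2\tau_u$, and moreover

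$$G_v(r)\ge\delta_u/2\quad\text{for }r\le\tau_u/2. \tag{12}$$

For $r\ge R_v$ this is (9) applied to $A_u$, and for $r<R_v$ it follows from $G_v(r)>\eta$. Therefore $2\tau_u\le8g_v/\delta_u$, as required.

*Heavy sites.* A heavy site outside $F$ is a home and has $c=0$. Let $u\in F$ be heavy. By (9), $G_u(r)\ge\delta_u/2$ for $r\le\min(D_u/4,\tau_u/2)$, so

$$g_u\ge\delta_u\min(D_u,\tau_u)/8. \tag{13}$$

Let $v$ be the nearest other site that was fixed for $u$.

Suppose $v\notin A_u$. By the partner condition, $v$ lies in no $A_{u'}$ with $u'\in F$. Then either $v$ is a home, or $v$ is light and $w(v)\le R_v/\eta\le6D_u$. Choosing the better of the stops $u$ and $v$ gives

$$c(u)\le\min(2\tau_u,8D_u)\le64g_u/\delta_u.$$

Suppose instead that $v\in A_u$, so that $v$ is light. If $\tau_u\le4D_u$, then (13) gives $g_u\ge\delta_u\tau_u/32$. Otherwise (3) and (12) give $G_u(r)\ge G_v(r+D_u)\ge\delta_u/2$ for $r\le\tau_u/4$, so $g_u\ge\delta_u\tau_u/8$. In both cases $c(u)\le2\tau_u\le64g_u/\delta_u$. ∎

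**Proof of Lemma 3.** If $s$ is attached to $v$, then $c(s)\le16R_s+c(v)$. Let $\hat g_v\ge g_v$ be the computable upper bound from Step 1, further capped by $\min_s(\hat g_s+d(s,v))$, which is allowed by (3). Then (8) also holds with $\hat g_v$ in place of $g_v$. By Lemma 6, the cost (7) is at most

$$O(L_*)+\sum_{u\in F}p_u,\qquad p_u=4|z^u|+\frac{64}{\delta_u}\sum_{\text{sites }v\in A_u}\Lambda_v\hat g_v.$$

Since the $A_u$ are disjoint, $\sum_u\delta_up_u=O(L_*)$.

If $|Z|\le k$, take $F=\emptyset$. Otherwise we must remove $q=|Z|-k\ge1$ candidates. Disjointness also gives

$$\sum_u\delta_u\ge|Z|-k-\tfrac12\ge q/2.$$

Let $\theta_{uw}$ be the fraction of the path weight of $u$ that ends at $w$, taken as zero if $\kappa_u=0$. Let $u^+$ be the partner of $u$. Consider the multilinear function

$$\Psi(\xi)=\sum_{u\in Z}\delta_u\xi_u\Big(1-\xi_{u^+}-2\sum_{w\ne u}\theta_{uw}\xi_w\Big),$$

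where $\xi_{u^+}$ is omitted if $u$ has no partner. At $\xi=(\frac16,\dots,\frac16)$, its value is at least $\frac1{12}\sum\delta_u\ge q/24$. Round the coordinates to $0$ or $1$ one at a time without decreasing $\Psi$.

The set $F'$ of points whose summand is now positive is removable, and $\sum_{u\in F'}24\delta_u\ge q$. Each $24\delta_u$ is at most one. So $F'$ has at least $q$ members, and the set $F$ of its $q$ cheapest members satisfies

$$\sum_{u\in F}p_u\le\sum_{u\in F'}24\delta_up_u=O(L_*).\qquad∎$$

## 5. Extensions

We now strengthen the benchmark, and then the form of decentralization.

### 5.1 Comparison with clairvoyant policies

**Theorem 7.** *The policy of Theorem 1 satisfies $J(\mu_d)=O(\log 2k)\,J_{\rm off}$. For every $k$, there is an instance with $J_*>0$ and $J_*\ge\frac14H_kJ_{\rm off}$, where $H_k$ is the $k$th harmonic number.*

We return to the notation of Section 3.1, now for a clairvoyant policy. Lemma 5 is no longer available, because such a policy can vacate a region exactly when no request is coming. The following version of the usual paging estimate limits this advantage. For a point $u$ and $b>0$, write $\ell=\lambda(B(u,b))$ and define the local cost

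$$\Gamma(u,b)=\int_b^{2b}x(\partial B(u,t))\,dt+b\ell\,W(B(u,b)).$$

**Lemma 8.** *If $y(B(u,2b))\le1-z$ with $z>0$, then $b\ell z\le8\ln(2/z)\,\Gamma(u,b)$.*

*Proof.* Assume $\ell>0$, and put $\tau=\ln(2/z)/\ell$. The probability of no arrival in $B(u,b)$ during $(t,t+\tau]$ is $z/2$. So for a fraction at least $z/2$ of the times $t$, the ball $B(u,2b)$ is empty at $t$ and such an arrival occurs.

During $[t,t+2\tau]$, either a server then travels from outside $B(u,2b)$ into $B(u,b)$, or that request waits for time $\tau$. The local cost incurred in this window is at least $\min(b,b\ell\tau)\ge b/2$. Averaging over $t$ gives $2\tau\,\Gamma(u,b)\ge zb/4$. ∎

We apply this only with $z\ge1/(8k)$, so the windows remain bounded. Define

$$a_s=\min\big\{\rho_s,\ \min\{r:y(B(s,r))\ge\tfrac12\}\big\},$$

which is 1-Lipschitz in $s$.

**Lemma 9.** $\sum_s\lambda_sa_s=O(J)$.

*Proof.* Consider only points with $\lambda_sa_s>0$. Put $r_s=a_s/20$ and $\ell_s=\lambda(B(s,r_s))$, so that $r_s\ell_s\le1$ by (4). Repeatedly choose a remaining point $u$ with the largest $\ell_u$, and remove the set $Q_u$ of remaining points within $5r_u$ of it.

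By the Lipschitz property, the balls $B(u,2r_u)$ are disjoint. Every $s\in Q_u$ satisfies

$$\tfrac34r_u\le r_s\le\tfrac54r_u,\qquad \ell_s\le\ell_u,\qquad B(s,r_s)\subseteq B(u,7r_u).$$

Also $y(B(u,7r_u))<1/2$. It suffices to bound $\sum_ur_u\lambda(Q_u)$.

Lemma 8 with $z=1/2$, together with (1), gives $\sum_ur_u\ell_u=O(J)$. This accounts for all $u$ with $\lambda(Q_u)\le21\ell_u$.

Suppose that $\lambda(Q_u)>21\ell_u$, and put $\tau=1/\ell_u\ge r_u$. Call a request arriving at $s\in Q_u$ at time $t$ *isolated* if no other request arrives in $B(s,r_s)$ during $[t-2\tau,t+\tau]$. This has probability at least $e^{-3}>1/21$.

List the requests handled by each server in order of service. All but $k$ requests have a predecessor. The *leg* of a request is its server's trajectory from the predecessor's service to its own. Call an isolated request *cheap* if its leg has length at most $r_s$, and both it and its predecessor wait less than $\tau$.

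The predecessor of a cheap request lies in $B(s,r_s)$ and arrived before $t+\tau$. By isolation it arrived before $t-2\tau$, so it was served before $t-\tau$. The leg therefore keeps a server in $B(u,7r_u)$ for time at least $\tau$. Legs are disjoint, so cheap requests in $Q_u$ occur at rate at most $y(B(u,7r_u))/\tau\le\ell_u/2$.

Isolated requests in $Q_u$ that are not cheap thus occur at rate at least $\lambda(Q_u)/42$. For each, the leg length and the two waiting times sum to at least $\frac34r_u$. Over all $u$, each leg is counted at most once and each waiting time at most twice. This bounds the remaining terms by $O(J)$. ∎

**Proof of Theorem 7.** Put $\varepsilon=1/(8k)$ and $K=8\ln(8k)$. Let $U$ be the $(a,2)$-net of the points with $a_s<\rho_s$. The balls $B(u,a_u)$ for $u\in U$ are disjoint and have $y$-mass at least $1/2$, so $|U|\le2k$. Likewise, at most $2k$ points $v\in N$ have $y(B(v,2\rho_v))\ge1/2$. Obtain $y'$ from $y$ by adding mass $\varepsilon$ at each point of these two sets. Then $y'(S)\le k+1/2$.

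In Lemma 4, use choice (b) for these points of $N$ and choice (a) for the others. For each of the others, (5) gives $a_s\ge\rho_v/2$ throughout $B(v,\rho_v)$. By (4) and Lemma 9, $\sum_ve_v=O(J)$. It remains to bound $\Phi(y')$.

For $u\in U$, let $D_u$ now be the distance to the nearest other point of $U$, or infinity if there is none. Put $b_u=\min(D_u,\rho_u)/5$, and let $b$ range over $b_u,b_u/2,b_u/4,\dots$. Write $z_{u,b}=[1-y'(B(u,2b))]^+$.

A point with $a_s=\rho_s$ contributes at most $\lambda_sa_s$ to $\Phi(y')$. For any other $s$, choose $u\in U$ within $2a_s$ of it. The integrand $[1-y'(B(s,r))]^+$ vanishes for $r\ge2a_s+2D_u$, because $B(s,r)$ then contains two disjoint balls of mass $1/2$. Also $\rho_s\le2a_s+\rho_u$. So only radii $r\le2a_s+10b_u$ matter.

If such a radius exceeds $32a_s$, then $8b<r\le16b$ for one of our scales $b$. In that case $s\in B(u,b)$ and $B(u,2b)\subseteq B(s,r)$. Therefore

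$$\Phi(y')\le32\sum_s\lambda_sa_s+8\sum_{u,b}b\,\lambda(B(u,b))\,z_{u,b}.$$

If $z_{u,b}>0$, then $1-y(B(u,2b))\ge z_{u,b}+\varepsilon$. Lemma 8 bounds the corresponding summand by $8\ln(16k)\,\Gamma(u,b)$. The omitted end effects are proportional to $b$, and so are summable over the scales.

The balls $B(u,2b_u)$ are disjoint, and $\sum_bb\,\lambda(B(u,b))\le1$ by (4). So (1) gives $\sum_{u,b}\Gamma(u,b)\le2J$. We conclude that

$$L_*\le L(Kx,y')=O(\log2k)\,J.$$

Letting $T\to\infty$ and applying Lemma 3 proves the upper bound.

For the lower bound we use the standard paging instance, with $k+1$ points at mutual distance one, each of rate $\nu=1/(k+1)$. Here $\rho_s=1$ and some point is always empty, so Lemma 5 gives $J_*\ge\nu/4$. A clairvoyant policy can serve every request on arrival, each time vacating the occupied point whose next request comes last. Its moves are on average $H_k/\nu$ time units apart, so $J_{\rm off}\le\nu/H_k$. ∎

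### 5.2 Fixed territories

In a patrol policy, one stop may lie on the tours of several servers. Call it a *partition policy* if each stop is served by only one server. Every location then belongs to one server, as in [8].

Call $S$ *$\beta$-decomposable*, where $\beta\ge1$, if for each $r>0$ one can efficiently sample a partition into sets of diameter at most $r$ that separates any $a,b$ with probability at most $\beta d(a,b)/r$. A randomly shifted grid gives $\beta=m$ in $\mathbb R^m$. Shortest-path metrics of planar graphs have $\beta=O(1)$ [11].

**Theorem 10.** *If $S$ is $\beta$-decomposable, a randomized polynomial-time algorithm computes a partition policy whose expected average cost is both $O(\beta)J_*$ and $O(\beta\log2k)J_{\rm off}$.*

*Proof.* We use a random decomposition in the manner of Lee and Naor [13]. Let $M$ be the homes of $\mu_d$, and put $h_a=d(a,M)$. Draw $\theta$ uniformly from $[0,1)$. The *scale* of $a\notin M$ is the largest number $2^{j+\theta}\le h_a$ with $j$ an integer.

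Partition the points of each scale $r$ into cells of diameter at most $r$, using decomposability. Give each cell to the home nearest to one of its points, and give each home to itself. The resulting owner $\phi(a)$ satisfies $d(a,\phi(a))\le3h_a$.

Split every tour into maximal runs of consecutive points with the same owner. Close each run into a tour from that owner, with the original rate. Keep the stops $\sigma(s)$. No visit rate decreases, and the result is a partition policy.

Consider a step $ab$ of a tour, and let $h=\max(h_a,h_b)$. Splitting there adds length at most $6h$. If $d(a,b)\ge h/2$, this is $O(d(a,b))$. Otherwise the two scales differ with probability at most $|\log_2(h_a/h_b)|=O(d(a,b)/h)$. When they agree, the cells differ with probability $O(\beta d(a,b)/h)$.

So the expected tour cost in (2) grows by a factor $O(\beta)$, and the expected average cost is $O(\beta)L_*$. The two bounds on $L_*$ proved above finish the argument. ∎

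## 6. Conclusion

Under Poisson arrivals and a common linear waiting cost, independent random patrols from $k$ fixed homes are within a constant factor of the best centralized policy, in every finite metric and at every load. They also attain the optimal logarithmic ratio against clairvoyant schedules.

We have not determined whether fixed territories achieve a constant factor in every metric. Location-dependent waiting costs, hard deadlines and finite travel speeds are also outside our analysis.

## References

1. K. Arata, S. Iwata, K. Makino and S. Fujishige. Locating sources to meet flow demands in undirected networks. *J. Algorithms* 42, 2002.
2. Y. Azar, A. Ganesh, R. Ge and D. Panigrahi. Online service with delay. *STOC*, 2017.
3. J. Bang-Jensen, A. Frank and B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.* 8, 1995.
4. D. Bertsimas and G. van Ryzin. Stochastic and dynamic vehicle routing in the Euclidean plane with multiple capacitated vehicles. *Oper. Res.* 41, 1993.
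5. M. Charikar, S. Guha, É. Tardos and D. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *J. Comput. Syst. Sci.* 65, 2002.
6. B. V. Cherkassky. A solution of a problem on multicommodity flows in a network. *Ekonomika i Matematicheskie Metody* 13, 1977.
7. D. Christou. The competitive ratio of stochastic $k$-server. arXiv:2612.11992, 2026.
8. R. Cogill and S. Lall. On decentralized policies for the stochastic $k$-server problem. arXiv:math/0605188, 2006.
9. S. Dehghani, S. Ehsani, M. Hajiaghayi, V. Liaghat and S. Seddighin. Stochastic $k$-server: How should Uber work? *ICALP*, 2017.
10. E. Frazzoli and F. Bullo. Decentralized algorithms for vehicle routing in a stochastic time-varying environment. *IEEE CDC*, 2004.
11. P. Klein, S. Plotkin and S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.
12. R. Kumar, R. Levin, J. Naor and D. Panigrahi. The randomized $k$-server conjecture is true, for i.i.d. requests. arXiv:2612.20155, 2026.
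13. J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160, 2005.
14. L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Math. Acad. Sci. Hungar.* 28, 1976.
15. M. Mari, M. Pawłowski, R. Ren and P. Sankowski. Online matching with delays and stochastic arrival times. *AAMAS*, 2023.
16. M. Mari, M. Pawłowski, R. Ren and P. Sankowski. Online multi-level aggregation with delays and stochastic arrivals. *ISAAC*, 2024.
17. I. Post and C. Swamy. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. *SODA*, 2015.
18. N. Touitou. Improved and deterministic online service with deadlines or delay. *STOC*, 2023.
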